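# The Value of Linear Constraints in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear constraints on regression coefficients arise in portfolio selection, compositional data analysis and curve fitting, and they are expected to improve high-dimensional estimation. We determine the size of the improvement, with sharp constants. Without constraints, the minimax squared error for an $s$-sparse vector in $\mathbb R^p$ is asymptotically $2\sigma^2s\log(p/s)/n$. We prove that up to $s$ incoherent equality constraints leave this risk unchanged, whereas $s+1$ Gaussian constraints reduce it to at most about $2\sigma^2\log(s)/n$. Our main theorem gives the minimax risk under $m=o(s\log(p/s))$ Gaussian inequality constraints, for every pattern of slacks. The $s$ tightest constraints contribute nothing, and each further constraint contributes the logarithm of its precision. One estimator attains this risk without knowing the slacks, even if the constraints are violated. We also find the smallest risk that any $m\le s$ equality constraints can deliver. Finally, for every matrix with $o(s\log(p/s))$ rows, the constrained lasso obtains no first-order improvement in worst-case prediction error.

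**Keywords:** Linear constraints; Minimax risk; Constrained lasso; Phase transition; List decoding

## 1. Introduction

In the sparse linear model we observe
$$\mathbf Y=\mathbf X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathbf I_n),\tag{1}$$
where $\beta^*\in\mathbb R^p$ has at most $s$ non-zero entries. For well-conditioned designs the minimax squared error is asymptotic to
$$r_0^2=\frac{2\sigma^2H}{n},\qquad\text{where}\quad H=s\log(p/s).$$
See Donoho *et al.* (1992), Su and Candès (2016), Bellec (2018) and Guo *et al.* (2024).

Often $\beta^*$ is also known to satisfy $m$ linear constraints. James, Paulson and Rusmevichientong (2013) proposed penalized and constrained (PAC) regression for this setting. In model (1) it is the constrained lasso
$$\arg\min_\beta\ \tfrac12\|\mathbf Y-\mathbf X\beta\|_2^2+\lambda\|\beta\|_1\quad\text{subject to}\quad \mathbf C\beta\le\mathbf b\ \ \text{or}\ \ \mathbf C\beta=\mathbf b.\tag{2}$$
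For $m\le s$ equalities they bounded its squared error by a multiple of $\max\{s-m,m\}\log(p)/n$. They interpreted $s-m$ as an adjusted sparsity and $m$ as the cost of model selection. They left inequalities open, suggesting that these should help when $\beta^*$ is near the boundary.

Since $\max\{s-m,m\}\ge s/2$, this bound has the same order as the unconstrained one. To learn whether constraints help, one needs sharp constants, or more than $s$ constraints. Related work has treated compositional covariates (Lin *et al.*, 2014), algorithms and degrees of freedom (Gaines *et al.*, 2018), minimax risk over affine subspaces (Sankaranarayanan *et al.*, 2025) and symmetric convex sets (Neykov, 2026). Giryes *et al.* (2015) showed, in the related cosparse model, that counting free parameters can understate the difficulty of recovery.

We ask what the constraints are worth, and answer in three parts.

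**A Jump at $s+1$ Equalities:** Any $m\le s$ incoherent constraints leave the minimax risk at $(1+o(1))r_0^2$. With $s+1$ Gaussian constraints, $s\log(p/s)$ falls to at most $\log s$. The adjusted sparsity $s-m$ turns out to describe the best possible constraint matrix exactly.

**An Exact Formula for Inequalities:** Suppose Gaussian constraints have slacks $d_{(1)}\le\dots\le d_{(m)}$. Up to $o(r_0^2)$, the minimax risk is
$$\frac{2\sigma^2}{n}\Big[s\log\frac ps-\sum_{i=s+1}^m\log_+\frac{r_0}{d_{(i)}}\Big]_+ .\tag{3}$$
It can be attained with no knowledge of the slacks. This is our main result.

**A Barrier for the Constrained Lasso:** For every matrix with $o(H)$ rows, the worst-case prediction error of (2) is at least $(1-o(1))r_0^2$, even with oracle tuning.

The closest earlier result comes from coding theory. It is well known that $s+1$ generic equations identify a sparse vector chosen independently of them; see Wu and Verdú (2010) for related results. For an arbitrary right-hand side, counting sparse solutions is a list-decoding problem (Abo Khamis *et al.*, 2014). Brakensiek *et al.* (2023), building on Shangguan and Tamo (2020) and Roth (2022), solved it for generic matrices. We use their theorem for the upper bound under exact constraints. It is algebraic and does not control approximate solutions, so (3) requires a different argument.

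Section 2 gives examples. Sections 3 and 4 treat equalities and inequalities, Section 5 treats the constrained lasso, and Section 6 concludes. The proofs are in the appendices.

## 2. Motivating Examples

### 2.1 Budget and Sector Constraints

Portfolio weights sum to one, and log-contrast coefficients sum to zero. Sums over sectors may also be prescribed. Such constraints involve all coordinates about equally.

To measure this, let $\mathbf P$ project onto the row space of $\mathbf C$, and define the coherence
$$\kappa=\frac{p}{\operatorname{rank}(\mathbf C)}\max_jP_{jj}\ \ge 1 .$$
We call a sequence of matrices *incoherent* if $\operatorname{rank}(\mathbf C)\log\kappa=o(H)$. Sums over a partition into equal sectors have $\kappa=1$.

### 2.2 Random Constraints

We call $\mathbf C$ *Gaussian* if its entries are independent $N(0,1)$ variables, independent of $\varepsilon$. James *et al.* (2013) use such matrices in their simulations, and compute $\beta^*$ from $\mathbf C$ and $\mathbf b$. We therefore allow $\mathbf b$ and $\beta^*$ to depend on $\mathbf C$.

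When $m=o(H)$, standard bounds on column norms and singular values give, with probability tending to one,
$$\max_jP_{jj}\le K\frac{m+\log p}{p},\qquad \|\mathbf Cu\|_2\le5\sqrt H\,\|u\|_2\ \text{ for all $s$-sparse }u.\tag{4}$$
Here and below $K$ denotes an absolute constant. On this event every submatrix formed from rows of $\mathbf C$ is incoherent, because deleting rows cannot increase $P_{jj}$.

### 2.3 Slack and Violated Constraints

A bound on a risk exposure may be nearly binding, and an assumed equality may be slightly wrong. In both cases the relevant quantity is the unknown vector $|\mathbf b-\mathbf C\beta^*|$ of absolute residuals. We treat the two cases together.

## 3. Equality Constraints

The design is fixed, and limits are taken as $p\to\infty$. Two assumptions are in force throughout.

**Assumption 1** (Sparsity). *We have $s\to\infty$ and $p/s\to\infty$.*

**Assumption 2** (Design). *There is a sequence $\delta\to0$ such that, for every $2s$-sparse $u$,*
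$$(1-\delta)\|u\|_2^2\le\|\mathbf Xu\|_2^2/n\le(1+\delta)\|u\|_2^2 .$$

Assumption 2 holds with high probability for independent isotropic sub-Gaussian rows when $n/H\to\infty$.

Let $\Sigma_s$ be the set of vectors with at most $s$ non-zero entries. For $\Theta\subseteq\Sigma_s$ and $\tau\in[0,\infty]^m$, define
$$R(\Theta)=\inf_{\hat\beta}\sup_{\beta^*\in\Theta}\mathsf E\|\hat\beta-\beta^*\|_2^2,\qquad R(\mathbf C,\tau)=\sup_{\mathbf b}R\big(\{\beta\in\Sigma_s:0\le\mathbf b-\mathbf C\beta\le\tau\}\big),$$
with $R(\emptyset)=0$. Expectations are over the noise, and estimators may use $s,\sigma,\mathbf C$ and $\mathbf b$. Equality constraints correspond to $R(\mathbf C)=R(\mathbf C,0)$. The next theorem is proved in Appendix B.

**Theorem 1** (The Jump at $s+1$).

*(a) If $\mathbf C$ is incoherent and $m\le s$, then $R(\mathbf C)=(1+o(1))r_0^2$.*

*(b) Let $\mathbf C$ be Gaussian with $m>s$, and put $L=\lfloor(m-1)/(m-s)\rfloor$. Almost surely,*
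$$R(\mathbf C)\le\frac{2\sigma^2\log L}{(1-\delta)n}.$$
*If $m<2s$, then $R(\mathbf C)\ge\sigma^2/(Kn)$. If $L\to\infty$, then with probability tending to one,*
$$R(\mathbf C)\ge(2-o(1))\frac{\sigma^2}{n}\log\min\{L,p/s\}.$$

For Gaussian constraints and $p\ge s^2$, this gives the following picture.

| Number of constraints | $nR(\mathbf C)/\sigma^2$ |
|---|---|
| $m\le s$ | $\sim2s\log(p/s)$ |
| $m=s+k$, with $1\le k=o(s)$ | $\sim2\log(s/k)$ |
| $(1+\eta)s\le m<2s$, with $\eta>0$ fixed | of order $1$ |
| $m\ge2s$ | $0$ |

Part (a) confirms, for incoherent matrices, the informal argument of James *et al.* (2013) that model selection remains costly at $m=s$. That conclusion fails for some other matrices, as we show in Appendix C.

**Theorem 2** (Best Possible Constraints). *For $1\le m\le s$,*
$$\inf_{\mathbf C\in\mathbb R^{m\times p}}R(\mathbf C)=\frac{2\sigma^2(s-m)\log(p/s)}{n}+o(r_0^2).$$
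*The lower bound holds separately for every $\mathbf b$ in the column space of $\mathbf C$.*

The matrices attaining the infimum in our proof have columns of widely different sizes.

## 4. Inequality Constraints

For $d\in[0,\infty]^m$ with ordered entries $d_{(1)}\le\dots\le d_{(m)}$, let
$$\Phi(d)=\sum_{i=s+1}^m\log_+\frac{r_0}{d_{(i)}}\ \in[0,\infty],$$
where $\log_+x=\max\{\log x,0\}$. The sum is zero if $m\le s$. The proof of our main theorem is in Appendix D.

**Theorem 3** (Minimax Risk for Every Pattern of Slacks). *Let $\mathbf C$ be Gaussian with $m=o(H)$. There is a deterministic sequence $\gamma_p\to0$ such that both statements below hold with probability tending to one.*

*(a) For every $\mathbf b\in\mathbb R^m$ there is an estimator such that, for all $\beta^*\in\Sigma_s$,*
$$\mathsf E\|\hat\beta-\beta^*\|_2^2\le\frac{2\sigma^2}{n}\big[H-\Phi(|\mathbf b-\mathbf C\beta^*|)\big]_++\gamma_pr_0^2 .$$

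*(b) For every $\tau\in[0,\infty]^m$,*
$$\Big|R(\mathbf C,\tau)-\frac{2\sigma^2}{n}\big[H-\Phi(\tau)\big]_+\Big|\le\gamma_pr_0^2 .$$

Part (a) does not assume that $\beta^*$ is feasible. The estimator retains the unconstrained minimax risk however wrong the constraints are. Part (b) shows that advance knowledge of bounds on the slacks would not improve it to first order. For example, if $m=3s/2$ and every slack is at most $r_0(p/s)^{-\alpha}$, with $\alpha\ge0$, the minimax risk is $[1-\alpha/2]_+r_0^2+o(r_0^2)$.

The formula has a simple explanation. There are about $e^H$ supports. On each one, the $s$ coefficients can be adjusted to meet the $s$ tightest constraints. Each remaining constraint then retains a fraction of about $d_i/r_0$ of the supports.

The difficulty is that these events are dependent and $\mathbf b$ is arbitrary. We prove that, for all $\mathbf b$ at once, the count is valid away from one affine subspace of dimension $o(H)$. The same argument shows that the collapse in Theorem 1 needs only polynomial precision; see Appendix E.

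**Theorem 4** (Stability of the Collapse). *Fix $\eta\in(0,1]$. Let $\mathbf C$ be Gaussian with $m\ge(1+\eta)s$, and let $\tau_i\le p^{-3/\eta}\sigma/\sqrt n$ for all $i$. With probability tending to one,*
$$R(\mathbf C,\tau)\le K_\eta\,\sigma^2/n,$$
*where $K_\eta$ depends only on $\eta$.*

Thus the whole vector can be estimated at the rate of a single parameter. For $m<2s$ this order is exact, by Theorem 1(b).

## 5. The Constrained Lasso

Our upper bounds also hold, with the same proofs, for the prediction loss $\|\mathbf X(\hat\beta-\beta^*)\|_2^2/n$. The constrained lasso does not share in these gains. The following result is proved in Appendix F.

**Theorem 5** (No First-Order Gain). *Let $\mathbf C$ be any matrix with $m=o(H)$ rows. There is a $\beta^*\in\Sigma_s$ such that, for $\mathbf b=\mathbf C\beta^*$ and with probability tending to one, every solution of (2), for every $\lambda\ge0$, satisfies*
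$$\|\mathbf X(\hat\beta-\beta^*)\|_2^2/n\ge(1-o(1))r_0^2 .$$

With $2s$ Gaussian equalities, for instance, the minimax risk is zero, while (2) remains at the unconstrained level. This does not conflict with the bounds of James *et al.* (2013), whose constants are not sharp. Their largest simulated gains occur when $p/s$ is small, outside Assumption 1.

## 6. Conclusion

The worth of random linear constraints depends on how many there are beyond the first $s$, and on how precisely those hold. Formula (3) makes exact the suggestion that inequalities help near the boundary, although the gain requires an estimator other than the constrained lasso.

Several questions remain. Our estimators are not computationally efficient. We have treated the Gaussian linear model rather than all generalized linear models. Theorem 3 does not cover $m$ of order $H$, and the constant in Theorem 1(b) is not determined when $L$ is much larger than $p/s$.

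## A. General Risk Bounds

Divide $\mathbf Y$ by $\sigma$ and $\mathbf X$ by $\sqrt n$, and multiply $\beta,\mathbf b,\tau$ by $\sqrt n/\sigma$. From now on the noise is standard, $r_0^2=2H$, and $\|\mathbf Xu\|^2$ lies between $(1\pm\delta)\|u\|^2$ for $2s$-sparse $u$. Unmarked norms are Euclidean, and $B(a,\rho)$ is a closed ball.

Put $q=p/s$. When $m=o(H)$, put
$$\omega=H/\max\{m,s\},\qquad\rho=\omega r_0 .$$
Then $\omega\to\infty$, $\omega\le\log q$ and $\max\{m,s\}\log\omega=o(H)$. We use three standard facts.

- We have $\binom ps\ge e^H$, and $\binom pj\le q^je^s$ for $j\le s$.
- A $j$-dimensional ball of radius $u$ has volume at most $(2\pi eu^2/j)^{j/2}$, and is covered by $(1+2u/r)^j$ balls of radius $r$.
- The Bayes risk equals $\frac12\mathsf E\|\beta-\beta'\|^2$, where $\beta$ is the true parameter and $\beta'$ is a posterior draw.

The first lemma is a sharp form of the entropy method of Yang and Barron (1999).

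**Lemma 1** (Covering Bound). *Let the noise variance be $v$. Suppose $\Theta\subseteq\Sigma_s$ is covered by finitely many balls $B_i$ of radius $r$, with weights satisfying $\sum_ie^{-h_i}\le1$. Then some estimator, with values in the closed convex hull of $\Theta$, has risk at most*
$$\frac{2vh_i+(1+\delta)r^2}{1-\delta}$$
*at every $\beta\in\Theta\cap B_i$, for every $i$.*

*Proof.* Let $i=i(\beta)$ index a ball of least weight containing $\beta$, and take any finitely supported prior. Guo *et al.* (2005) show that the derivative of $I(\beta;\mathbf Y)$ with respect to $1/v$ is half the Bayes risk for estimating $\mathbf X\beta$. That risk decreases in $1/v$, so it is at most $2vI(\beta;\mathbf Y)$. Moreover,
$$I(\beta;\mathbf Y)\le\operatorname{Entropy}(i)+I(\beta;\mathbf Y\mid i)\le\mathsf Eh_i+\frac{\mathsf E\operatorname{tr}\operatorname{Cov}(\mathbf X\beta\mid i)}{2v}\le\mathsf Eh_i+\frac{(1+\delta)r^2}{2v}.$$
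The last step applies Assumption 2 to the difference of two conditionally independent copies of $\beta$. In the same way, the Bayes risk for $\beta$ is at most $1/(1-\delta)$ times that for $\mathbf X\beta$.

The claimed bound therefore holds on average under each such prior. Estimators with values in a compact convex set form a weakly compact convex subset of $L^2(N(0,v\mathbf I))$. Each risk is convex and weakly lower semicontinuous on this set. The Kneser–Fan minimax theorem (see Sion, 1958), applied to the risk minus the claimed bound, completes the proof. □

**Lemma 2** (Localization). *Let $\Theta\subseteq\Sigma_s$ and $f\ge0$. Suppose that, for each $a\in\Sigma_s$ and noise variance $\omega/(\omega-1)$, some estimator with values in $B(a,\rho)$ has risk at most $f(\beta)$ on $\Theta\cap B(a,\rho)$. Then in the original model some estimator has risk at most $f(\beta)+o(1)$, uniformly on $\Theta$.*

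*Proof.* For an independent standard Gaussian vector $\zeta$, set
$$\mathbf Y_1=\mathbf Y+\sqrt{\omega-1}\,\zeta,\qquad\mathbf Y_2=\mathbf Y-\zeta/\sqrt{\omega-1}.$$
These are independent, with noise variances $\omega$ and $\omega/(\omega-1)$.

Fit least squares over $\Sigma_s$ to $\mathbf Y_1$. The norm of its prediction error is at most twice the largest projection of the noise onto the span of $2s$ columns. Round the fit to a rational $a\in\Sigma_s$ within distance one. A union bound gives
$$\Pr\{\|a-\beta^*\|^2>K\omega(H+t)\}\le e^{-t},\qquad t\ge0.$$
Apply the estimator associated with $a$ to $\mathbf Y_2$. If $\|a-\beta^*\|>\rho$, the loss is at most $4\|a-\beta^*\|^2$. Since $\rho^2=2\omega^2H$, this event contributes $o(1)$ to the risk. □

The set $\Sigma_s\cap B(a,\rho)$ is covered by $\binom ps(3\omega^2)^s=e^{H+o(H)}$ balls of radius $r_0/\omega$. Lemmas 1 and 2 thus recover the known bound
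$$R(\Sigma_s)\le2H+o(H).\tag{5}$$

Our lower bounds use a conditional moment argument of the kind found in Reeves *et al.* (2019) and Mossel *et al.* (2022).

**Lemma 3** (Spread Families). *Fix $c,\eta\in(0,1)$. Let $cs\le k\le s$, $c\log q\le h\le\log q$ and $\mu^2=2(1-\eta)h$. Let $\mathcal F$ be a non-empty family of $k$-sets such that, uniformly over sets $A$, the fraction of its members containing $A$ is at most $e^{-h|A|+o(H)}$. For $S\in\mathcal F$, let*
$$\beta^S=a+\mu x^S+e^S\in\Sigma_s,$$
*where $a$ is fixed, $x^S\in\{0,\pm1\}^p$ has support $S$, and $e^S\in\Sigma_s$ has $\|e^S\|^2=o(H)$ uniformly. Then*
$$R(\{\beta^S:S\in\mathcal F\})\ge k\mu^2-o(H).$$

*Proof.* Subtract $\mathbf Xa$ from $\mathbf Y$, and put $v_T=\mathbf X(\beta^T-a)$ for $T\in\mathcal F$. Define
$$\Lambda_T=\exp\big(\langle\mathbf Y,v_T\rangle-\|v_T\|^2/2\big),\qquad Z=\frac1{|\mathcal F|}\sum_T\Lambda_T .$$
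Let the true support $S$ be uniform on $\mathcal F$. The posterior probability of $T$ is $\Lambda_T/(|\mathcal F|Z)$. Since $Z$ is the density of $\mathbf Y$ relative to pure noise, $\Pr\{Z\le e^{-s}\}\le e^{-s}$.

Let $\Pi$ project onto the span of the columns in $S$. With probability tending to one, $\|\Pi\varepsilon\|^2\le2s$. Integrating the remaining noise gives
$$\mathsf E[\Lambda_T\mid S,\Pi\varepsilon]=\exp\big(\langle v_S,v_T\rangle+\langle\Pi\varepsilon,v_T\rangle-\|\Pi v_T\|^2/2\big).$$
Write $j=|S\cap T|$. By Assumption 2, the first term in the exponent is at most $j\mu^2+o(H)$. The second is $O(\sqrt{sH})=o(H)$. For the third, let $w$ be the image under $\mathbf X$ of the restriction of $\mu x^T$ to $S\cap T$. It lies in the range of $\Pi$, so
$$\|\Pi v_T\|^2\ge2\langle v_T,w\rangle-\|w\|^2\ge j\mu^2-o(H).$$
Hence the conditional mean of $\Lambda_T$ is at most $e^{(1-\eta)hj+o(H)}$.

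The fraction of sets with overlap $j$ is at most $\binom kje^{-hj+o(H)}$. For fixed $\alpha>0$, the terms of $Z$ with $j\ge\alpha s$ therefore have total conditional mean at most $2^se^{-\eta\alpha cH+o(H)}$. By Markov's inequality and the lower bound on $Z$, a posterior draw overlaps $S$ in fewer than $\alpha s$ places with probability tending to one. The Bayes risk is thus at least $(k-\alpha s)\mu^2-o(H)$. Let $\alpha\to0$. □

## B. Proof of Theorem 1

We first show that incoherent constraints leave many supports feasible.

**Lemma 4** (Many Exact Solutions). *Let $\mathbf C$ be incoherent with at most $s$ rows, and let $\mu>0$. For some $\mathbf b$, a fraction $e^{-o(H)}$ of all $s$-sets are supports of solutions of $\mathbf C\beta=\mathbf b$ whose non-zero entries have magnitudes in $[\mu,(1+1/\omega)\mu]$.*

*Proof.* Only the row space matters, so assume that $\mathbf C$ has rank $m$ and $\mathbf C\mathbf C^\top=q\mathbf I$. For $|S|=s$ we have $\operatorname{tr}(\mathbf C_S\mathbf C_S^\top)\le\kappa m$, and hence $D_S:=\det(\mathbf C_S\mathbf C_S^\top)\le\kappa^m$. By the Cauchy–Binet formula, the average of $D_S$ is
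$$q^m\prod_{i=0}^{m-1}\frac{s-i}{p-i}\ge\frac{m!}{m^m}\ge e^{-m}.$$
So a fraction at least $(e\kappa)^{-m}/2=e^{-o(H)}$ of the supports have $D_S\ge e^{-m}/2$.

On such a support, draw the entries of $\beta$ independently, with random signs and with magnitudes uniform on the stated interval. Then $\mathsf E\|\mathbf C\beta\|^2\le4\mu^2\kappa m$. With probability at least $1/2$, the vector $\mathbf C\beta$ lies in $B(0,\mu\sqrt{8\kappa m})$, whose volume is at most $\mu^me^{o(H)}$.

Given the signs, the density of $\beta$ is at most $3^s$ times that of a Gaussian with the same mean and covariance $(\mu/\omega)^2\mathbf I$. Thus $\mathbf C\beta$ has density at most
$$3^s(\omega/\mu)^mD_S^{-1/2}\le\mu^{-m}e^{o(H)}.$$
Each of these supports therefore reaches a fraction $e^{-o(H)}$ of the ball. Averaging over $\mathbf b$ in the ball proves the lemma. □

*Proof of part (a).* The family in Lemma 4 satisfies Lemma 3 with $k=s$ and $h=\log q$, because a uniform $s$-set contains $A$ with probability at most $q^{-|A|}$. Letting $\eta\to0$ gives $R(\mathbf C)\ge2H-o(H)$. The reverse inequality is (5). □

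*Proof of part (b).* The duality theorem of Brakensiek *et al.* (2023) for higher-order MDS codes gives the following statement. For generic $\mathbf C$, and hence for almost every $\mathbf C$, any $N\ge2$ distinct vectors with the same image under $\mathbf C$ have more than $(N-1)m$ non-zero entries in total.

For $s$-sparse vectors this gives $Ns\ge(N-1)m+1$, so $N\le L$. Lemma 1 with $r=0$ and $h_i=\log L$ gives the upper bound.

If $m<2s$, some non-zero $2s$-sparse vector lies in $\ker\mathbf C$. Splitting it gives two distinct $s$-sparse vectors with the same image. Scale them to be at distance one and apply the two-point lower bound.

Finally, suppose $L'=\min\{L,\lfloor q\rfloor\}\to\infty$. Take $L'$ disjoint supports $S_i$ of size $s$, and let $V_i$ be the span of $\mathbf C_{S_i}$. Their codimensions sum to at most $m-1$. We can therefore choose a unit vector $\mathbf b\in\bigcap_iV_i$ as a function of the $V_i$. Let $\beta^i$ be the solution supported on $S_i$.

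Given these subspaces, rotation invariance shows that the restrictions of $\mathbf C_{S_i}\mathbf C_{S_i}^\top$ to $V_i$ are independent $s$-dimensional Wishart matrices with $m$ degrees of freedom. Consequently the variables $\|\beta^i\|^{-2}$ are independent $\chi^2_\nu$, where $\nu=m-s+1$.

Fix $\eta\in(0,1/2)$. The probability that $\chi^2_\nu\in[\nu,(1+\eta)\nu]$ is bounded below uniformly in $\nu$. After rescaling $\mathbf b$, with probability tending to one there are $N\ge c_\eta L'$ solutions with disjoint supports and
$$2(1-2\eta)\log L'\le\|\beta^i\|^2\le2(1-\eta)\log L' ,$$
where $c_\eta>0$. Put the uniform prior on them.

The log-likelihood ratio of the true vector against zero is normal, with mean $\|\mathbf X\beta^i\|^2/2$ and variance $\|\mathbf X\beta^i\|^2$. It exceeds $(1-\eta/2)\log L'$ with probability $o(1)$. By a change of measure, any rule identifies $i$ with probability at most $(L')^{1-\eta/2}/N+o(1)=o(1)$. This applies to a posterior draw, so the Bayes risk is at least $(2-4\eta-o(1))\log L'$. Let $\eta\to0$. □

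## C. Proof of Theorem 2

**Lower bound.** We may assume that $\mathbf C$ has rank $m$, by deleting redundant rows and adding further constraints. We may also assume that $k=s-m\ge cs$ for some $c>0$, since the claim is trivial along subsequences with $k=o(s)$.

Choose an $m$-set $\mathcal A$ maximizing $|\det\mathbf C_{\mathcal A}|$. Let $\mathbf B=\mathbf C_{\mathcal A}^{-1}\mathbf C_{\bar{\mathcal A}}$, which has $p'=p-m$ columns. Up to sign, every minor of $\mathbf B$ is a ratio $\det\mathbf C_{\mathcal A'}/\det\mathbf C_{\mathcal A}$, so it has magnitude at most one.

For a uniform $k$-subset $S$ of $\bar{\mathcal A}$, the covariance of $\mathbf B1_S$ is at most $\mathbf W=(k/p')\mathbf B\mathbf B^\top$. Expanding in minors,
$$\det(\mathbf I+\mathbf W)\le\sum_{j=0}^m\Big(\frac k{p'}\Big)^j\binom mj\binom{p'}j\le2^me^k .$$
For at least half of the sets $S$, the centered vector $y=\mathbf B1_S-\mathsf E\,\mathbf B1_S$ satisfies $y^\top(\mathbf I+\mathbf W)^{-1}y\le2m$. This ellipsoid is covered by
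$$(3\omega)^m\det(\mathbf I+\mathbf W)^{1/2}=e^{o(H)}$$
balls of radius $\sqrt{2m}/\omega$. One ball therefore accounts for a fraction $e^{-o(H)}$ of all the sets $S$.

For those sets define
$$\beta^S_{\bar{\mathcal A}}=\mu1_S,\qquad\beta^S_{\mathcal A}=\mathbf C_{\mathcal A}^{-1}\mathbf b-\mu\mathbf B1_S .$$
These vectors are $s$-sparse and feasible. On $\mathcal A$ they differ from one fixed vector by $o(\sqrt H)$. Lemma 3, with $h=\log q$ and $\eta\to0$, gives risk at least $2k\log q-o(H)$.

**Upper bound.** Choose $g_1,\dots,g_p\in\mathbb R^m$ with any $m$ of them linearly independent. Let the $j$th column of $\mathbf C$ be $M^jg_j$, where $M$ is sufficiently large in terms of these vectors, $p$ and $s$. Let $\mathcal V$ be the finite family of subspaces spanned by fewer than $m$ of the $g_j$.

*Claim.* There is a $K_g$ such that, for every $y$, the positive distances $\operatorname{dist}(y,V)$, $V\in\mathcal V$, lie in at most $m+1$ intervals of the form $[u/K_g,u]$.

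Equivalence of norms on quotient spaces gives a $K_g$ with
$$\operatorname{dist}\Big(y,\bigcap_{V\in\mathcal V'}V\Big)\le K_g\max_{V\in\mathcal V'}\operatorname{dist}(y,V)$$
for all $y$ and all non-empty $\mathcal V'\subseteq\mathcal V$. Let $W_t$ be the intersection of the members of $\mathcal V$ within distance $t$ of $y$. These subspaces are nested, so at most $m+1$ are distinct. If $\operatorname{dist}(y,V)=t$, then $t\le\operatorname{dist}(y,W_t)\le K_gt$. This proves the claim.

Fix $a\in\Sigma_s$, and let $a^+$ retain the entries of $a$ whose magnitude exceeds $\rho$. Every $\beta\in B(a,\rho)$ is non-zero at those positions. Subtracting $a^+$ thus turns the $s$-sparse solutions in $B(a,\rho)$ into $s$-sparse vectors $u$ with $\|u\|_\infty\le2\rho$ and a common image $\mathbf Cu=y$.

List the support of $u$ as $j_1>j_2>\cdots$. Suppose $i\le m$ and $|u_{j_i}|\ge s^{-1/2}$. Modulo the span of $g_{j_1},\dots,g_{j_{i-1}}$, the term $M^{j_i}u_{j_i}g_{j_i}$ dominates $y$. For large $M$, the distance from $y$ to this span therefore lies between $M^{j_i-1/4}$ and $M^{j_i+1/4}$.

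If also $M^{1/4}>K_g$, each interval in the claim allows at most one value of $j_i$. So $j_i$ belongs to a set $J$ of size at most $m+1$ that depends only on $y$.

Hence $u$ is within distance one of a vector supported on $J$ and at most $s-m$ other indices. The solutions in $B(a,\rho)$ are thus covered by
$$\binom p{s-m}(K\omega^2)^{s+1}\le e^{(s-m)\log q+o(H)}$$
balls of radius $1+r_0/\omega$. Lemmas 1 and 2 complete the proof. □

## D. Proof of Theorem 3

Call $z\in[0,\infty)^m$ a *profile* if $z=0$, or if its $s+1$ largest entries share a positive value $\bar z$. Let $\Psi(z)$ be the sum of its entries after removing the $s$ largest.

Fix $r\in(0,\rho]$. For a family $\mathcal S$ of $s$-sets and $a\in\Sigma_s$, let $\Theta(\mathcal S,z,a,\mathbf b)$ consist of those $\beta\in B(a,\rho)$ that are supported within a member of $\mathcal S$ and satisfy
$$|b_i-(\mathbf C\beta)_i|\le re^{-z_i}\quad\text{whenever }z_i>0 .$$

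The next lemma is the central step. Its use of independent tuples goes back to the analysis of random linear codes by Zyablov and Pinsker (1981).

**Lemma 5** (Structure of Approximate Solutions). *Fix $\mathcal S$, a non-zero profile $z$ and an integer $\ell\ge1$. Define $N>0$ by*
$$\log N=\log|\mathcal S|-\Psi(z)+s\log\frac{5\rho\log q}{r}+2m+\frac s\ell\Big(7\log p+\log\frac\rho r+\bar z\Big).\tag{6}$$
*For large $p$, the following holds on the event (4), outside a further event of probability $e^{-3H}$. For all $a$ and $\mathbf b$ there is an affine subspace of dimension at most $\ell$ such that the points of $\Theta(\mathcal S,z,a,\mathbf b)$ farther than $2r$ from it are covered by at most $N$ balls of radius $r$.*

*Proof.* Delete the rows with $z_i=0$. This only decreases $m$, and leaves $m>s$. Put $t=re^{-\bar z}$ and $\mathbf D=\operatorname{diag}(e^{z_i}/r)$.

*Reduction to finite sets.* Define $a^+$ as in Appendix C. Subtracting it from a point of $B(a,\rho)$ does not enlarge the support, and changes $\mathbf b$ to $\mathbf b'=\mathbf b-\mathbf Ca^+$. Round the entries of $a-a^+$ toward zero to multiples of $\rho/\sqrt s$, obtaining $a'$. The translated solutions lie in $B(a',2\rho)$, and the number of possible centers $a'$ is at most
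$$N_0=\binom ps(2\sqrt s+1)^s .$$

For each $a'$ and each $S\in\mathcal S$, fix a $(t/\log q)$-net of $\mathbb R^S\cap B(a',2\rho)$. The union $\mathcal N(a')$ of these nets has size at most
$$N_1=|\mathcal S|\,(5\rho\log q/t)^s .$$
By (4), rounding a translated solution to its net changes its image under $\mathbf D\mathbf C$ by at most $5\sqrt H/\log q\le\sqrt m$. Each translated solution is therefore within distance $r$ of
$$\mathcal U=\{v\in\mathcal N(a'):\|\mathbf D(\mathbf Cv-\mathbf b')\|\le2\sqrt m\}.$$

*Counting chains.* Call $(v_0,\dots,v_\ell)\in\mathcal N(a')^{\ell+1}$ a chain if each $v_j$, $j\ge1$, is at distance at least $r$ from the affine span of its predecessors. Call the chain consistent if $\|\mathbf D\mathbf C(v_j-v_0)\|\le4\sqrt m$ for all $j$. Neither definition involves $\mathbf b$.

Given the images of the earlier differences, $\mathbf C(v_j-v_0)$ is Gaussian with covariance at least $r^2\mathbf I$. Multiplying its maximal density by the volume of the ellipsoid, the conditional probability of the $j$th requirement is at most
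$$(16e)^{m/2}e^{-\sum_iz_i}\le e^{2m}(t/r)^se^{-\Psi(z)} .$$
The expected number of consistent chains, summed over all centers, is thus at most $N_0N_1Q^\ell$, where
$$Q=|\mathcal S|\,(5\rho\log q/r)^se^{2m-\Psi(z)}.$$
By Markov's inequality, outside an event of probability $e^{-3H}$ their number is at most $e^{3H}N_0N_1Q^\ell\le N^\ell$.

*Finding the subspace.* Suppose that every affine subspace of dimension at most $\ell$ had more than $N$ points of $\mathcal U$ at distance at least $r$. We could then build a chain in $\mathcal U$ with more than $N$ choices at each of $\ell$ steps. Every chain in $\mathcal U$ is consistent, so this contradicts the count. Undoing the rounding and the translation proves the lemma. □

*Proof of Theorem 3.* Set $r=r_0/\omega$ and $\ell=\lceil s\sqrt{\log q}\,\rceil$.

**Profiles.** Let $\mathcal Z$ be the set of integer profiles with $\Psi(z)\le H$. Then
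$$|\mathcal Z|\le2^m\binom{\lfloor H\rfloor+m}m=e^{o(H)}.$$
For every $d\in[0,\infty]^m$ there is a $z\in\mathcal Z$ such that
$$d_i\le re^{-z_i}\ \text{ whenever }z_i>0,\qquad\Psi(z)\ge\min\{H,\Phi(d)\}-o(H),\tag{7}$$
uniformly in $d$.

If $m\le s$, take $z=0$. Otherwise start from $z_i=\lfloor\min\{H,\log_+(r/d_i)\}\rfloor$, and lower the $s$ largest entries to the next largest. Then lower entries so that $\Psi$ falls by one at a time, keeping the top $s+1$ equal, until $\Psi\le H$. The loss in (7) is at most $1+m(1+\log\omega)$.

**A uniform covering bound.** For $|A|\le s$, let $\mathcal S_A$ be the family of $s$-sets containing $A$. It satisfies $\log|\mathcal S_A|\le H-|A|\log q+s$. Apply Lemma 5 to every such family and every non-zero $z\in\mathcal Z$. There are at most $e^{H+o(H)}$ pairs, so all the conclusions hold together with probability tending to one.

Since $\bar z\le\Psi(z)\le H$ and $\rho/r=\omega^2$, the last three terms of (6) are $o(H)$. The part of $B(a,\rho)$ within $2r$ of the subspace is covered by $(3\omega^2)^\ell=e^{o(H)}$ balls of radius $3r$. Hence $\Theta(\mathcal S_A,z,a,\mathbf b)$ is covered by at most
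$$\exp\Big\{\big[H-|A|\log q-\Psi(z)\big]_++o(H)\Big\}\tag{8}$$
balls of radius $3r$, uniformly in $A,z,a$ and $\mathbf b$. For $z=0$ the same bound follows by covering each support separately.

**Upper bound.** Fix $\mathbf b$ and $a$, and combine the covers (8) for $A=\emptyset$ and all $z\in\mathcal Z$. Give each ball a weight equal to $\log|\mathcal Z|$ plus the logarithm of the size of its cover. These weights satisfy the condition of Lemma 1.

By (7), every $\beta\in\Sigma_s\cap B(a,\rho)$ lies in a ball of weight at most
$$[H-\Phi(|\mathbf b-\mathbf C\beta|)]_++o(H).$$
As $r^2=o(H)$, Lemmas 1 and 2 give part (a). Since $\Phi$ is non-increasing in each coordinate, the upper bound in part (b) follows.

**Lower bound.** Fix $c,\eta\in(0,1)$. It suffices to consider $\tau$ with $H-\Phi(\tau)\ge cH$, and to let $c,\eta\to0$ at the end. Order the rows so that $\tau_1\le\dots\le\tau_m$, and put
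$$h=\frac{H-\Phi(\tau)}s,\qquad\mu^2=2(1-\eta)h .$$

By (4), Lemma 4 applies to the first $\min\{m,s\}$ rows. It provides at least $e^{H-o(H)}$ vectors $\beta^S$, with distinct supports, on which those rows agree exactly. Each has norm at most $2r_0$.

By (4) again, their images under the remaining rows lie in a ball of radius $10\sqrt H\,r_0$. Because $m=o(H)$, a volume comparison shows that this ball meets only $e^{o(H)}$ cubes of a grid of side $r_0$. Each cube splits into at most $2^me^{\Phi(\tau)}$ boxes with sides at most $\tau_i$, $i>s$.

Choose the fullest box. Define $\mathbf b$ using the common values on the first rows and the upper corner of this box on the others. We obtain a family $\mathcal F$ with
$$|\mathcal F|\ge e^{sh-o(H)},\qquad 0\le\mathbf b-\mathbf C\beta^S\le\tau\quad\text{for all }S\in\mathcal F.$$

It remains to check that $\mathcal F$ is spread. If $\beta^S$ and $\beta^T$ lie in one ball of radius $3r$, then $|S\triangle T|\le36r^2/\mu^2=o(s)$. So each such ball contains at most $e^{o(H)}$ of these vectors. Apply (8) with $a=0$ and the profile that (7) assigns to $\tau$. The fraction of $\mathcal F$ containing a set $A$ is at most
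$$\exp\big\{[sh-|A|\log q]_+-sh+o(H)\big\}\le e^{-h|A|+o(H)},$$
because $h\le\log q$ and $|A|\le s$. Lemma 3 now gives
$$R(\mathbf C,\tau)\ge2(1-\eta)(H-\Phi(\tau))-o(H).$$
All error terms are deterministic and uniform in $\tau$, which completes the proof. □

## E. Proof of Theorem 4

Keep only $m=\lceil(1+\eta)s\rceil$ rows. Apply Lemma 5 to the family of all $s$-sets, with
$$r=1,\qquad z_i=(3/\eta)\log p,\qquad\ell=\lceil16+6/\eta\rceil .$$
Then $\Psi(z)\ge3s\log p$, and $5\rho\log q\le p$ for large $p$. Equation (6) gives
$$\log N\le-s\log p+2m+\frac{(8+3/\eta)s\log p}\ell<0 .$$
Thus, for every $a$ and $\mathbf b$, all feasible points in $B(a,\rho)$ lie within distance $2$ of an affine subspace of dimension at most $\ell$.

Take a maximal $8$-separated set of these points. Their projections onto the subspace are $4$-separated. Hence at most $(1+u/2)^\ell$ of them lie within distance $u$ of $\beta^*$. If $\beta^*\in B(a,\rho)$, one of them, say $v^*$, lies within distance $8$ of $\beta^*$.

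Fit least squares over this finite set, with noise variance at most $2$. A point $v$ at distance $u\ge32$ from $\beta^*$ can be selected only if
$$2\langle\varepsilon,\mathbf X(v-v^*)\rangle\ge\|\mathbf X(v-\beta^*)\|^2-\|\mathbf X(v^*-\beta^*)\|^2\ge u^2/2 .$$
Since $\|\mathbf X(v-v^*)\|\le2u$, this has probability at most $e^{-u^2/256}$. Summing over dyadic ranges of $u$ bounds the risk by a constant depending only on $\ell$. Lemma 2 completes the proof. □

## F. Proof of Theorem 5

We combine the noise and bias dichotomy of Bellec (2018) with the quotient-norm packing argument of Foucart *et al.* (2010). Write $\Delta=\hat\beta-\beta^*$ and $\lambda_0=\sqrt{2\log q}$, so that $r_0=\lambda_0\sqrt s$. For either version of (2), the optimality conditions give a subgradient $g\in\partial\|\hat\beta\|_1$ with
$$\langle\mathbf X\Delta,\mathbf Xu\rangle=\langle\varepsilon,\mathbf Xu\rangle-\lambda\langle g,u\rangle\qquad\text{for all }u\in\ker\mathbf C.\tag{9}$$

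**Vectors in the kernel.** Let $k$ be of order $s$. By splitting vectors into blocks, Assumption 2 extends to $2k$-sparse vectors. Take $k$ disjoint groups of $\lfloor p/k\rfloor$ coordinates. Let $\mathcal W$ consist of the indicators of sets having one element from each group, and let $\mathcal K$ be the convex hull of $\mathcal W\cup-\mathcal W$.

The symmetric convex set $\mathbf C\mathcal K$ has dimension at most $m$. It is covered by $(1+4\omega)^m=e^{o(H)}$ translates of $\mathbf C\mathcal K/(2\omega)$. This partitions $\mathcal W$ into $e^{o(H)}$ cells. For $w,w'$ in one cell, there is a $\xi\in\mathcal K/\omega$ with
$$u=w-w'-\xi\in\ker\mathbf C .\tag{10}$$
Uniformly over such $\xi$, we have $\|\xi\|_1=o(k)$ and $\|\mathbf X\xi\|=o(\sqrt k)$. A union bound over $\mathcal W$ also gives $|\langle\varepsilon,\mathbf X\xi\rangle|=o(k\lambda_0)$ with probability tending to one.

Fix $\eta\in(0,1/4)$.

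**Small penalties: $\lambda\le(1-\eta)\lambda_0$.** Take $k=\lceil4s/\eta^2\rceil$. The Sudakov–Fernique inequality, comparing with independent coordinates, gives
$$\mathsf E\max_{w\in\mathcal W}\langle\varepsilon,\mathbf Xw\rangle\ge(1-o(1))k\lambda_0 .$$
The maximum over each cell is sub-Gaussian about its mean, with variance parameter at most $2k$. As there are only $e^{o(H)}$ cells, one of them has expected maximum at least $(1-o(1))k\lambda_0$. By symmetry of $\varepsilon$, its expected minimum is the negative of its expected maximum.

Let $w$ and $w'$ attain the maximum and minimum over this cell. With probability tending to one, the vector (10) satisfies
$$\langle\varepsilon,\mathbf Xu\rangle\ge(2-o(1))k\lambda_0,\qquad\|u\|_1\le(2+o(1))k,\qquad\|\mathbf Xu\|\le2\sqrt k .$$
Equation (9) gives $\|\mathbf X\Delta\|\ge(\eta-o(1))\lambda_0\sqrt k\ge r_0$, whatever $\beta^*$ is.

**Large penalties: $\lambda>(1-\eta)\lambda_0$.** Take $k=\lfloor s/2\rfloor$. The largest cell has at least $|\mathcal W|e^{-o(H)}$ members. At most $2^k\lfloor p/k\rfloor^{(1-\eta)k}$ members of $\mathcal W$ agree with a given $w$ in $\eta k$ or more groups. So this cell contains $w,w'$ for which $v=w-w'$ has between $2(1-\eta)k$ and $2k$ non-zero entries. Set $\beta^*=Av$, with $A$ large.

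We may suppose that $\|\mathbf X\Delta\|\le r_0$, since otherwise there is nothing to prove. Comparing objective values gives
$$\|\hat\beta\|_1-\|\beta^*\|_1\le\|\varepsilon\|^2/(2\lambda)\le2n$$
with probability tending to one. For small $\delta$ and $s$-sparse $\beta^*$, the robust null space property (Foucart and Rauhut, 2013, Theorems 4.25 and 6.13) gives
$$\|\Delta\|\le K\Big(\|\mathbf X\Delta\|+s^{-1/2}\big[\|\hat\beta\|_1-\|\beta^*\|_1\big]_+\Big).$$
Choosing $A>K(r_0+2n)$ forces $g=v$ on the support of $v$.

The vector $u=v-\xi$ in (10) is now deterministic. Hence, with probability tending to one,
$$\langle\varepsilon,\mathbf Xu\rangle=o(s\lambda_0),\qquad\langle g,u\rangle\ge(1-o(1))\|v\|^2,\qquad\|\mathbf Xu\|\le(1+o(1))\|v\| .$$
Equation (9) yields $\|\mathbf X\Delta\|\ge(1-\eta-o(1))\lambda_0\|v\|\ge(1-2\eta)r_0$.

None of the high-probability events depends on $\lambda$. Letting $\eta\to0$ slowly completes the proof. □
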